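\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\Z}{{\mathbf Z}}

\begin{document}

\title{A Weighted-Mean Proof of Suzuki's Theorem on the BDeu Scores
in Bayesian Network Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A Bayes score for Bayesian network structure learning (BNSL) depends on a prior
over the parameters. Suzuki found that two standard priors disagree when the
parents of a variable already determine, in the data, both that variable and a
candidate parent. The BDeu (Bayesian Dirichlet equivalent uniform) prior favors
adding the useless candidate, and Jeffreys' prior does not. In this paper, we
derive both halves of his theorem from one fact: a weighted mean of two numbers
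moves toward the number whose weight grows. The proof takes a few lines, needs no
induction, and treats an arbitrary parent set directly. It also shows exactly when
the inequalities are strict, which corrects one clause of the original statement.
The same idea shows that every BDe score, uniform or not, violates Suzuki's
regularity.

\section{Introduction}

In this paper, we study how a Bayes score chooses between two nested parent sets
that fit $n$ examples perfectly. Let $\X,\Y,\Z$ be disjoint sets of variables, and
suppose that, in the examples, the values of $\X$ and $\Y$ are functions of the
value of $\Z$. Then $\Y$ tells us nothing about $\X$ that $\Z$ does not. The main
theorem of Suzuki \cite[Theorem 2]{suzuki} says that enlarging the parent set of
$\X$ from $\Z$ to $\Y\cup\Z$ can only raise the BDeu score \cite{buntine,heck},
and can only lower the score based on Jeffreys' prior. He concluded that the BDeu
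is not regular: it may prefer a larger model that fits no better.

Earlier, Silander, Kontkanen, and Myllym\"aki \cite{skm} had shown by experiments
that the BDeu is sensitive to its equivalent sample size $\delta$. Steck
\cite{steck} had proved that, for large $\delta$, it can favor an arc between
independent but skewed variables, and had explained this by the weighted sum of the
prior and empirical distributions. Later, Suzuki and Kawahara \cite{sk} applied
regularity to branch and bound, and Silander et al.\ \cite{qnml} established it for
two scores based on the normalized maximum likelihood. The work closest in spirit
to ours is that of Scutari \cite{scutari17,scutari18}. He attributed Suzuki's
example to the prior weight lost on unobserved parent configurations, and he
studied monotonicity in $\delta$ of a posterior entropy and, as the prior weight
tends to zero, of the score.

The simplest proof of the theorem known to us is the original one
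\cite[Appendix B]{suzuki}.\footnote{Statements and numbering refer to the arXiv
version of \cite{suzuki}. Our account of \cite{sk} rests on its abstract.} It takes
$\Z$ to be empty, reduces each half of the theorem to an inequality between
products of Gamma functions, and proves the two inequalities by two inductions. The
passage to general $\Z$, which is the case needed for nonempty parent sets, is left
to the reader.

We read the scores one example at a time instead. If $\X$ takes $\alpha$ values,
then under either prior each example contributes to the conditional score a
weighted mean of $1$ and $1/\alpha$. Adding a parent with $\beta$ values
\emph{multiplies} the weight of $1/\alpha$ by $\beta$ under Jeffreys' prior, and
\emph{divides} it by $\beta$ under the BDeu. The theorem follows at once, for every
$\Z$.

The ingredients are classical. The sequential form of a Bayes score is the
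prequential one of Dawid \cite{dawid} (see also \cite{heck,skm}), and for Jeffreys'
prior it is the rule of Krichevsky and Trofimov \cite{kt}. That a Dirichlet
prediction is a weighted mean of data and prior is a textbook fact, and
factor-by-factor estimates of the BDeu have been used for pruning \cite{ccc}. If
one clears denominators in our comparison of means, one recovers the quadratic
inequalities in Suzuki's induction steps. Our contribution is to see that both
conditional scores are products of the same monotone function. This removes the
Gamma-function inequalities, both inductions, and the separate passage to general
$\Z$, and it makes the cases of equality visible.

The plan is as follows. Section 2 defines the scores. Section 3.1 states the main
theorem (Theorem 1), and Section 3.2 treats regularity (Theorem 2). Section 4
concludes, and Appendix A holds the entire proof of Theorem 1. No result of
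\cite{suzuki} is used.

\section{Background}

This section fixes the notation, which agrees with that of \cite{suzuki}.

\subsection{Bayesian Dirichlet Scores}

Let $V$ be a finite set of variables, each taking finitely many values, and suppose
that we have $n\geq 1$ examples with no missing entries. The values of a subset
$S\subseteq V$ are all the tuples of values of its members, observed or not. The
empty set has one value. We write $s_i$ for the value of $S$ in the $i$-th example,
and $c(s)$ for the number of $i$ with $s_i=s$. Given constants $a(s)>0$ with sum
$A$, the Bayesian Dirichlet score of $S$ is
\begin{equation}\label{score}
Q^n(S):=\frac{\Gamma(A)}{\Gamma(n+A)}\prod_s\frac{\Gamma(c(s)+a(s))}{\Gamma(a(s))}
=\prod_{i=1}^n\frac{k_i(S)+a(s_i)}{i-1+A}\ ,
\end{equation}
where
$$k_i(S):=\#\{j<i : s_j=s_i\}$$
counts the earlier examples that agree with the $i$-th on $S$. The two expressions
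in (\ref{score}) list the same factors. Indeed,
$\Gamma(c+a)/\Gamma(a)=\prod_{k=0}^{c-1}(k+a)$, and $k_i(S)$ runs through
$0,\ldots,c(s)-1$ over the examples with $s_i=s$.

As in \cite[Section 2.4]{suzuki}, the conditional score of $\X$ given a set $U$
disjoint from $\X$ is the quotient
$$Q^n(\X|U):=\frac{Q^n(\X\cup U)}{Q^n(U)}\ .$$

\subsection{Jeffreys' Prior, BDeu, and BDe}

For a set $S$ with $m$ values, we consider three choices of the constants:
\begin{enumerate}
\item Jeffreys' prior: $a(s)=1/2$, so that $A=m/2$;
\item the BDeu: $a(s)=\delta/m$, so that $A=\delta$; and
\item the BDe \cite{heck}: $a(s)=\delta q(s)$, so that $A=\delta$.
\end{enumerate}
Here $\delta>0$ does not depend on $S$, and $q(s)$ is the marginal probability of
$S=s$ under a fixed, strictly positive distribution $q$ on the values of $V$. The
BDeu is the BDe with uniform $q$.

\section{Properties of BDeu}

Let $\X,\Y,\Z\subseteq V$ be disjoint, with $\alpha,\beta,\gamma$ values,
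respectively, and let $x_i,y_i,z_i$ be their values in the $i$-th example. The
effect of adding $\Y$ to the parent set is measured by
$$J(n):=\frac1n\log\frac{Q^n(\X\cup\Y\cup\Z)\,Q^n(\Z)}{Q^n(\X\cup\Z)\,Q^n(\Y\cup\Z)}
=\frac1n\log\frac{Q^n(\X|\Y\cup\Z)}{Q^n(\X|\Z)}\ .$$
We denote this quantity by $J_*(n)$ under Jeffreys' prior and by $J^*(n,\delta)$
under the BDeu.

\subsection{The Two Priors Move a Weight in Opposite Directions}

The mechanism can already be seen with three examples.

\begin{example}\rm
Let $X$ and $Y$ be binary, let $\Z$ be empty and $\delta=1$, and suppose that
$(X,Y)=(0,0)$ is observed three times. Under both priors,
$$Q^3(X)=\frac12\cdot\frac34\cdot\frac56=\frac5{16}\ .$$
The factors are means of $1$ and $1/2$, in which $1$ has weight $0,1,2$ in turn and
$1/2$ has weight $1$. When $Y$ becomes a parent, the weight of $1/2$ is halved under
the BDeu and doubled under Jeffreys' prior. Thus $Q^3(X|Y)$ equals, respectively,
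$$\frac12\cdot\frac56\cdot\frac9{10}=\frac6{16}
\qquad{\rm and}\qquad
\frac12\cdot\frac23\cdot\frac34=\frac4{16}\ .$$
\end{example}

The general statement is Suzuki's theorem, to which we add the exact conditions for
equality.

\begin{theorem}\label{main}\rm
Let $n\geq1$ and $\delta>0$. Assume that $x_i=f(z_i)$ and $y_i=g(z_i)$,
$i=1,\ldots,n$, for some functions $f$ and $g$. Then
$$J_*(n)\leq 0\leq J^*(n,\delta)\ .$$
Both quantities vanish in the degenerate cases $\alpha=1$ and $\beta=1$. For
$\alpha,\beta\geq2$,
\begin{enumerate}
\item $J_*(n)<0$ if and only if $n\geq2$; and
\item $J^*(n,\delta)>0$ if and only if some value of $\Z$ occurs at least twice.
In particular, this holds for every $n>\gamma$, and so for every $n\geq2$ when $\Z$
is empty.
\end{enumerate}
\end{theorem}
The proof is given in Appendix A.

In \cite{suzuki}, the inequality $J^*(n,\delta)>0$ is asserted for all $n\geq2$.
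This is right for empty $\Z$, the case proved there. For general $\Z$, however, two
examples must share a value of $\Z$. For instance, take three binary variables and
the two examples $(x,y,z)=(0,0,0),(0,0,1)$. The BDeu scores of $\Z$, $\X\cup\Z$,
$\Y\cup\Z$, and $\X\cup\Y\cup\Z$ are $\delta/\{(\delta+1)m^2\}$ with $m=2,4,4,8$, so
that $J^*(2,\delta)=0$. Theorem \ref{main} gives the strict inequality in every case
in which it is true.

Taking $\Z$ empty, we recover Corollary 1 of \cite{suzuki}, now with both
inequalities strict.

\begin{corollary}\rm
Let $X$ and $Y$ each have at least two possible values, and let both be constant
over $n\geq2$ examples. Then $Q^n(X,Y)<Q^n(X)Q^n(Y)$ under Jeffreys' prior, and
$Q^n(X,Y)>Q^n(X)Q^n(Y)$ under the BDeu for every $\delta>0$.
\end{corollary}

\subsection{What Follows for BNSL}

We now turn to the choice of a parent set $U$ for a single variable $X$. In this
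subsection, $V$ has at least two variables and each has at least two values. The
fit of $U$ is measured by the empirical entropy
$$H^n(X|U):=-\frac1n\sum_{i=1}^n\log\frac{c(x_i,u_i)}{c(u_i)}\ ,$$
which is zero when $x_i$ is a function of $u_i$.

\begin{definition}[Suzuki \cite{suzuki}]\rm
A score is called regular if, for all data, $Q^n(X|U)\geq Q^n(X|U')$ whenever
$U\subseteq U'$ and $H^n(X|U)\leq H^n(X|U')$.
\end{definition}

Under the assumption of Theorem \ref{main}, both parent sets have entropy zero.
Item 2 therefore shows that the BDeu is not regular, which is Theorem 3 of
\cite{suzuki}. One might hope to repair this by a better choice of the prior
distribution $q$. The weighted means show that no choice works.

\begin{theorem}\label{bde}\rm
No BDe score is regular. More precisely, for any $q$ and $\delta$, any distinct
$X,Y\in V$, any $U\subseteq V\backslash\{X,Y\}$, and any $n\geq2$, there are $n$
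examples with
$$H^n(X|U)=H^n(X|U\cup\{Y\})=0\quad{\rm and}\quad Q^n(X|U)<Q^n(X|U\cup\{Y\})\ .$$
\end{theorem}
Proof. Fix values $x$ and $u$, and put $p:=q(x|u)<1$. Since $p$ is an average of
$q(x|y,u)$ over $y$, some $y$ satisfies $p':=q(x|y,u)\geq p$. Let
$(X,Y,U)=(x,y,u)$ in all $n$ examples, so that both entropies vanish. Put
$w:=\delta q(u)$ and $w':=\delta q(y,u)<w$. By (\ref{score}),
$$Q^n(X|U)=\prod_{k=0}^{n-1}\frac{k+wp}{k+w}
<\prod_{k=0}^{n-1}\frac{k+w'p}{k+w'}
\leq\prod_{k=0}^{n-1}\frac{k+w'p'}{k+w'}=Q^n(X|U\cup\{Y\})\ .$$
For the strict inequality, note that each factor on the left is a weighted mean of
$1$ and $p<1$. Lowering the weight of $p$ leaves the factor with $k=0$ unchanged and
raises all the others. \hfill$\Box$

\begin{example}\rm
In the data of \cite[Table 1]{suzuki}, each of the four values of $U$ occurs three
times, and the binary variables $X$ and $Y$ are functions of $U$. For the BDeu with
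$\delta=1$, adding $Y$ lowers the weight of $1/2$ from $1/4$ to $1/8$. By
(\ref{bdeu}) below,
\begin{align*}
Q^n(X|U)&=\Bigl(\frac12\cdot\frac9{10}\cdot\frac{17}{18}\Bigr)^4=0.0326\cdots\ ,\\
Q^n(X|U\cup\{Y\})&=\Bigl(\frac12\cdot\frac{17}{18}\cdot\frac{33}{34}\Bigr)^4
=0.0441\cdots\ ,
\end{align*}
in agreement with the values computed by Scutari \cite{scutari18}. The first
occurrence of each value of $U$ is neutral, and every repetition favors the larger
parent set.
\end{example}

\section{Concluding Remarks}

We proved Suzuki's theorem by writing both conditional scores as products of
weighted means of $1$ and $1/\alpha$. The weight of the uniform guess $1/\alpha$ is
proportional to the number of parent configurations under Jeffreys' prior, and
inversely proportional to it under the BDeu. A redundant parent leaves the counts as
they were, so it acts only through this weight. This accounts for the two opposite
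signs and for the cases of equality. Theorem \ref{bde} shows that irregularity does
not depend on the uniformity of the BDeu: it arises whenever a fixed total $\delta$
is shared among more configurations.

When $\X$ is not a function of the parents, some of the means may rise while others
fall. It remains to be seen how far from determinism the data can be before the sign
of $J^*(n,\delta)$ changes.

\section*{Appendix A: Proof of Theorem \ref{main}}

For $k\geq0$ and $w>0$, let
$$M(k,w):=\frac{k+w/\alpha}{k+w}
=\frac1\alpha+\Bigl(1-\frac1\alpha\Bigr)\frac{k}{k+w}\ >0$$
be the mean of $1$ and $1/\alpha$ with weights $k$ and $w$. It is strictly
decreasing in $w$ if $k>0$ and $\alpha>1$, and constant in $w$ otherwise.

Let $U$ be $\Z$ or $\Y\cup\Z$, with $m=\gamma$ or $m=\beta\gamma$ values. Examples
that agree on $\Z$ also agree on $\X$ and $\Y$, so
$k_i(\X\cup U)=k_i(U)=k_i(\Z)=:k_i$. Divide (\ref{score}) for $\X\cup U$ by
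(\ref{score}) for $U$. The numerators cancel under Jeffreys' prior and the
denominators cancel under the BDeu, which leaves
\begin{align}
\text{Jeffreys':}\quad Q^n(\X|U)&=\prod_{i=1}^n\frac{i-1+m/2}{i-1+\alpha m/2}
=\prod_{i=1}^n M\Bigl(i-1,\frac{\alpha m}{2}\Bigr)\ ,\label{jeff}\\
\text{BDeu:}\quad Q^n(\X|U)&=\prod_{i=1}^n\frac{k_i+\delta/(\alpha m)}{k_i+\delta/m}
=\prod_{i=1}^n M\Bigl(k_i,\frac{\delta}{m}\Bigr)\ .\label{bdeu}
\end{align}
As $m$ goes from $\gamma$ to $\beta\gamma$, no factor of (\ref{jeff}) increases and
no factor of (\ref{bdeu}) decreases. Hence $J_*(n)\leq0\leq J^*(n,\delta)$.

A factor changes exactly when $\alpha,\beta\geq2$ and its first argument is
positive. Some $i-1$ is positive if and only if $n\geq2$, and some $k_i$ is positive
if and only if a value of $\Z$ is repeated. \hfill$\Box$

\end{document}
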